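# Smoothing subject to given local extreme values in linear time per digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic program which smooths a taut string inside a bounded tube while keeping its local extreme values. Majidi and Davies showed that their QSOR iteration converges when the solution is unique, but gave no rate. We replace QSOR by a multigrid iteration along the central path. From any feasible vector, and after a set-up of $O(n\log n)$ operations, it produces feasible iterates which converge to a solution. Each iterate costs $O(n)$ operations and halves the error bound. All constants are absolute, and neither uniqueness nor a strictly feasible point is required. Operations are counted in exact real arithmetic.

## 1 Introduction

Suppose that observations $y_1,\dots,y_n$ on an equispaced grid are to be split into a simple function $f$ and residuals resembling noise. Majidi and Davies [9] do this in two stages. The taut string method of [2] fixes the number and positions of the local extremes. A quadratic program, called QP3, then selects the smoothest $f$ with this shape whose cumulative sums stay in the tube of the taut string.

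Theorem 4.1 of [9] states that the QSOR iteration, which is feasible and costs $O(n)$ operations per step, converges if QP3 has exactly one solution. It gives no rate, and an example with $n=2048$ needed two million steps. A multigrid version is reported to be much faster, but is not analysed.

We construct a feasible iteration with the same order of cost per step, $O(n)$, for which

$$S(F^k)-S^*\le 4^{-k}S(F^0),\qquad \|F^k-F^*\|_\infty\le 2^{-k}S(F^0)^{1/2}\qquad(k\ge1).$$

Here $S$ is the smoothness functional, $S^*$ its constrained minimum, $F^0$ any feasible starting vector and $F^*$ a solution. A set-up of $O(n\log n)$ operations is needed once. The result, Theorem 5.1, holds for every bounded tube and every pattern of extremes. The best earlier bounds known to us carry additional logarithmic factors and depend on the geometry of the feasible set (Section 3.1).

The iteration is not QSOR, and we prove no rate for QSOR itself. An *operation* is an exact arithmetic operation, comparison or square root. We have not optimized the constants and make no claims about rounding errors or practical running times.

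## 2 Taut string

We work with the cumulative sums $F=(F_0,\dots,F_n)$ of $f$, where $n\ge3$, and write

$$(\Delta^2F)_j=F_{j+1}-2F_j+F_{j-1},\qquad (\Delta^3F)_j=(\Delta^2F)_{j+1}-(\Delta^2F)_j .$$

If $Y$ denotes the cumulative sums of the data and $\lambda$ the radii of the tube, the bounds are $L=Y-\lambda$ and $U=Y+\lambda$. The taut string $V$ is the shortest path between these bounds from $(0,Y_0)$ to $(n,Y_n)$. It bends only where a bound forces it to:

$$(\Delta^2V)_j>0\ \Rightarrow\ V_j=U_j,\qquad (\Delta^2V)_j<0\ \Rightarrow\ V_j=L_j. \tag{2.1}$$

The local extremes of its derivative divide the grid into intervals of monotonicity. We record these by signs $\eta_j\in\{-1,1\}$ with $\eta_j(\Delta^2V)_j\ge0$.

## 3 The smoothing problem

From now on $L\le U$ are arbitrary vectors in $\mathbb R^{n+1}$ and $\eta_1,\dots,\eta_{n-1}$ are arbitrary signs. The case $L_j=U_j$ is allowed and can be used to pin the end points. The feasible set, assumed nonempty, is

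$$K=\{F:\ L\le F\le U,\ \ \eta_j(\Delta^2F)_j\ge0\ \ (1\le j\le n-1)\}, \tag{3.1}$$

and QP3 is the problem

$$\text{minimize } S(F)=\|\Delta^3F\|_2^2\ \text{ subject to } F\in K .$$

For any solution $F^*$ the first order optimality condition gives

$$\|\Delta^3(F-F^*)\|_2^2\le S(F)-S^*\qquad(F\in K). \tag{3.2}$$

Two kinds of degeneracy can occur. First, $S$ vanishes on the space $\Pi$ of polynomials in $j$ of degree at most two, so there may be many solutions. The following lemma controls this.

**Lemma 3.1** *For $F,G\in K$ there is a $G'\in K\cap(G+\Pi)$ with*
$$\|G'-F\|_\infty\le 7n^8\,\|\Delta^3(G-F)\|_2 .$$

Second, $K$ may be very thin or have no interior. We can nevertheless find a point which lies deep in $K$ relative to the extent of $K$.

**Lemma 3.2** *In $O(n\log n)$ operations one can compute $x^0\in K$ such that the slack $s$ of every inequality in (3.1) satisfies*
$$s(x^0)\ge \frac{\max_K s}{4(n+1)^2}.$$

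In particular, an inequality which is active at $x^0$ is active on all of $K$.

### 3.1 Quadratic programming

Classical path following [11] halves the duality gap with $O(\sqrt n)$ banded linear systems, and hence $O(n^{3/2})$ operations. Dong, Lee and Ye [4, Theorem 1.3] solve convex programs of bounded treewidth in expected time $\tilde O(n\log(R/r)\log(R/(r\varepsilon)))$. Here $R$ and $r$ are an outer and an inner radius, and $\tilde O$ hides further logarithmic factors. Gu, Song and Zhang [6] give nearly linear bounds for quadratic objectives. These are the best bounds we know for problems such as QP3. We remove the hidden factors and the radii, and our method is deterministic.

Multigrid and Schwarz methods for obstacle problems (see [8], [13]) treat bounds on the function, but not the simultaneous constraints on its second differences. Durfee, Gao, Rao and Wild [5] allow such constraints and obtain linear cost per digit for fitting in the maximum norm. Their reduction to feasibility tests does not cover a sum of squares.

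Several of our tools are known. Updating a coefficient only after it has changed appreciably goes back to Karmarkar [7]. Steering by the gradient of a potential of the centrality errors is taken from [1], and implicit representations of the path on a tree appear in [3], [4]. Two features remove the logarithms. The potential is a barrier instead of a soft maximum. Further, the tolerances decrease geometrically towards the coarse levels, and a block is examined only when its parent is visited.

## 4 The multigrid cycle

We describe the cycle for a wider class of programs. Let there be $N$ *terms*, where $N$ is a power of two. Term $i$ has a set of at most $w$ variables. In these variables it has a convex quadratic function $S_i$, an affine function $s_i$ and at most $w$ linear equations. The task is to minimize $S=\sum_iS_i$ over

$$P=\{x:\ \text{all equations hold and } s_i(x)\ge0\text{ for all } i\}.$$

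A *block of height $h$* is a set of terms $\{l2^h+1,\dots,(l+1)2^h\}$. The blocks form a binary tree. The *boundary* $\partial I$ of a block $I$ consists of the variables belonging both to a term in $I$ and to a term outside $I$. We speak of a *tree program of width $w$* if

- **(T1)** $|\partial I|\le w$ for every block $I$;
- **(T2)** $P$ is nonempty and bounded, and each variable $x_j$ is either fixed by the equations of one term or has a term $i(j)$ with $s_{i(j)}(x)=x_j-\text{const}$.

Let $W$ be the solution space of the homogeneous equations. Put $a_i=\nabla s_i$, $Q_i=\nabla^2S_i$, $Q=\sum_i Q_i$ and

$$d(\xi)=1-4\xi^2,\qquad \psi(\xi)=1/d(\xi).$$

For $\mu>0$ we call $(x,z)$ a *$\mu$-centred pair* if $x\in P$, all $s_i=s_i(x)$ and $z_i$ are positive,

$$\nabla S(x)-\sum_i z_ia_i\ \perp\ W, \tag{4.1}$$

and the numbers $\xi_i=s_iz_i/\mu-1$ satisfy

$$|\xi_i|<\tfrac12,\qquad \Psi:=\sum_i\psi(\xi_i)\le256N .$$

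Convexity and (4.1) give $S(x')\ge S(x)+\sum_i z_i(s_i(x')-s_i)$ for $x'\in P$. Hence

$$S(x)-\min_PS\le\tfrac32N\mu. \tag{4.2}$$

A cycle with direction $\sigma\in\{-1,1\}$ changes $\mu$ to $(1+\sigma/2)\mu$. Dividing $S$ and $z$ by $\mu$, we may assume that it starts at $\mu=1$. We put $\mu(t)=1+\sigma t$ for $0\le t\le\frac12$.

Each term keeps *frozen values* $\bar s_i,\bar z_i,\bar\xi_i$, namely the values at its last visit, and the number

$$g_i=\sigma(1+\bar\xi_i)-\psi'(\bar\xi_i).$$

The pair moves along a continuous, piecewise linear path with velocity given by

$$\dot x\in W,\qquad Q\dot x-\sum_i\dot z_ia_i\perp W,\qquad \bar z_i\dot s_i+\bar s_i\dot z_i=g_i, \tag{4.3}$$

where $\dot s_i=a_i^T\dot x$. This preserves the equations and (4.1).

For a block $I$ of height $h$, last visited at time $t_I$, we define its displacement and tolerance by

$$D_I(t)^2=\sum_{i\in I}\left[\Big(\frac{s_i(t)-s_i(t_I)}{\bar s_i}\Big)^2+\Big(\frac{z_i(t)-z_i(t_I)}{\bar z_i}\Big)^2+(t-t_I)^2\right],$$

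$$\delta_I=\kappa\,(0.9)^h\min_{i\in I}d(\bar\xi_i),\qquad \kappa=10^{-4}.$$

**Visit($I$)**

- If $I$ is a single term, replace its frozen values by the current ones.
- Otherwise call Visit($J$) for each child $J$ with $D_J(t)\ge\delta_J/10$.
- Set $t_I=t$ and recompute $\delta_I$.

**Cycle($\sigma$)**

- At $t=0$ visit all blocks.
- While $t<\frac12$:
  - increase $t$ until $D_{\rm root}(t)=\delta_{\rm root}$ or $t=\frac12$;
  - if $t<\frac12$, call Visit(root).
- At $t=\frac12$ visit all blocks and return $(x,z)$.

The full vectors $x$ and $z$ are formed only at the two ends of the cycle. In between, each block stores a few matrices of order $O(w)$, described in Section 6.

**Theorem 4.1** *For a tree program of width $w$, a cycle transforms a $\mu$-centred pair into a $(1+\sigma/2)\mu$-centred pair with $\Psi_{\rm new}\le\max\{\Psi_{\rm old},128N\}$. It uses $O(w^3N)$ operations, with an absolute constant.*

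A first centred pair is found by following an auxiliary path backwards, a standard device [12].

**Theorem 4.2** *Suppose that for a tree program of width $w$ we are given $x^0\in P$, $0<\gamma\le1$ and $M>0$ such that*
$$s_i(x^0)\ge\gamma\max_Ps_i>0,\qquad |\partial_jS(x^0)|\max_Ps_{i(j)}\le M$$
*for all terms $i$ and all variables $x_j$ not fixed in (T2). Then for $0<\varepsilon\le1$ a $\mu$-centred pair with $\frac32N\mu\le\varepsilon M$ can be computed in $O\big(w^3N\log(2N/(\gamma\varepsilon))\big)$ operations.*

## 5 The iteration for QP3

Let $F^0\in K$ and $S_0=S(F^0)$. If $S_0=0$ we take $F^k=F^0$ for all $k$. Otherwise we proceed as follows.

**Set-up**

- Put $R=7n^8\sqrt{S_0}$ and $K'=\{F\in K:\|F-F^0\|_\infty\le R\}$. This set is again of the form (3.1).
- Compute $x^0$ by applying Lemma 3.2 to $K'$.
- For $j=0,\dots,n$ in turn, form three terms containing the lower bound, the upper bound and the sign condition of $K'$ at $j$. Attach $(\Delta^3F)_j^2$, where defined, to the first of them.
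- Turn each inequality active at $x^0$ into an equation. Append empty terms until $N$ is a power of two, and put $s_i\equiv1$ in every term without an inequality.
- Use Theorem 4.2 to compute a $\mu$-centred pair $(x,z)$ with $\frac32N\mu\le S_0/(21n^8)^2$.

**Step $k=1,2,\dots$**

- Apply two cycles with $\sigma=-1$ to $(x,z)$.
- Let $G$ be whichever of $x$ and $F^{k-1}$ has the smaller value of $S$.
- Let $F^k$ be a point of $K\cap(G+\Pi)$ nearest to $F^{k-1}$ in the maximum norm.

The last item is a linear program in four unknowns. It prevents the iterates from drifting when the solution is not unique.

**Theorem 5.1 (convergence)** *Let $K$ be any set of the form (3.1) and let $F^0\in K$. There is an absolute constant $C$ such that the set-up uses at most $Cn\log n$ operations and each step at most $Cn$. Moreover:*

- *every $F^k$ is feasible and $S(F^k)$ is nonincreasing;*
- *$(F^k)$ converges to a solution $F^*$ of QP3;*
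- *for all $k\ge1$,*
$$S(F^k)-S^*\le4^{-k}S(F^0),\qquad \|F^k-F^*\|_\infty\le2^{-k}S(F^0)^{1/2}.$$

Starting from the taut string gives an error relative to the minimum itself.

**Corollary 5.2** *Suppose that the end points are pinned ($L_0=U_0$, $L_n=U_n$), that both signs occur among the $\eta_j$, and that the taut string $V\in K$ is given. Then for $0<\varepsilon\le1$ the iteration started at $V$ finds, in $O(n\log(n/\varepsilon))$ operations, an $F\in K$ with*
$$S(F)\le(1+\varepsilon^2)S^*,\qquad \|F-F^*\|_\infty\le\varepsilon\sqrt{S^*}$$
*for some solution $F^*$.*

## 6 Proofs

We use two published results.

- **(M)** A linear program with a fixed number of unknowns and $m$ constraints can be solved in $O(m)$ operations [10].
- **(S)** Let $B$ have $l$ columns, and let the entries of the inverses of all its nonsingular submatrices be at most $\beta$ in absolute value. If $Bc'\le b'$ and the system $Bc\le b$ is solvable, then it has a solution with $\|c-c'\|_\infty\le l\beta\|b-b'\|_\infty$ [14, Theorem 10.5].

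**Proof of Lemma 3.1:** Write $G-F=p+e$ with $p\in\Pi$ and $e_0=e_1=e_2=0$. Summing three times gives $\|e\|_\infty\le\frac16n^3\|\Delta^3(G-F)\|_2$.

For $\tilde p_j=c_0+c_1j+c_2j^2$, the condition $F+e+\tilde p\in K$ is a system $Bc\le b$ with rows $\pm(1,j,j^2)$ and $\pm(0,0,2)$. It is solved by $\tilde p=p$. Since $F\in K$, the point $c=0$ violates each row by at most $4\|e\|_\infty$.

The matrix $B$ is integral and its minors of order at most two are bounded by $n^3$, so we may take $\beta=n^3$. By (S) with $c'=0$ and $b'=\max(b,0)$, there is a solution with $\|c\|_\infty\le12n^3\|e\|_\infty$. Then $G'=F+e+\tilde p$ lies in $K\cap(G+\Pi)$ and $\|G'-F\|_\infty\le37n^5\|e\|_\infty$. □

**Proof of Lemma 3.2:** We fix the coordinates in rounds. In each round we take the two middle indices of every maximal run of free indices, or the only index if the run has length one. One after the other, we fix these coordinates at the midpoints of their currently feasible ranges. Run lengths are at least halved, so there are at most $1+\log_2(n+1)$ rounds.

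Fixing a coordinate in this way reduces the maximum of a nonnegative affine function by at most one half. To see this, join a maximizer to a feasible point at the far end of the range of that coordinate. The midpoint of the range is reached with weight at least $\frac12$ on the maximizer.

Different runs are separated by at least two fixed indices, so no constraint involves two runs. The current feasible set is therefore a product over the runs, and the maximum of a given slack is affected by at most two of the choices in each round. In total it is reduced by a factor of at most $4^{1+\log_2(n+1)}=4(n+1)^2$.

It remains to treat a run of length $\ell$ in $O(\ell)$ operations. We may assume $\ell\ge5$. We use a sweep of feasibility polygons, as in [5]. Regard fixed coordinates as bounds of width zero. Start at the index $j_0$ two places to the left of the run, or at $j_0=0$ if the run begins there. Let $C_j$ be the set of pairs $(v,m)=(F_j,F_{j+1}-F_j)$ compatible with the bounds at $j_0,\dots,j$ and the sign conditions at $j_0+1,\dots,j$. We claim that for $j>j_0$

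$$C_j=\{(v,m):\ v_-\le v\le v_+,\ \eta_j(m-\phi(v))\ge0\},$$

with $\eta_j\phi$ convex and piecewise linear. For $j=j_0+1$ this holds with $\phi$ affine.

Suppose that $\eta_j=1$, the other case being symmetric. A pair $(v',m')$ lies in $C_{j+1}$ exactly if $L_{j+1}\le v'\le U_{j+1}$ and some $(v,m)\in C_j$ satisfies $v+m=v'$ and $\eta_{j+1}(m'-m)\ge0$. The boundary of $C_j$ consists of a vertical ray, the graph of $\phi$ and a second vertical ray; the rays coincide if $v_-=v_+$. Along it, $v+m$ falls from $+\infty$ to a minimum and rises again to $+\infty$. For given $v'$, the largest admissible $m$ lies on the left branch and the smallest on the right branch.

Thus the new function $\phi$ is obtained by keeping the branch selected by $\eta_{j+1}$ and restricting it to $L_{j+1}\le v'\le U_{j+1}$. The required convexity holds because $C_{j+1}$ is convex. This proves the claim.

Keep the vertices in a doubly linked list, storing $(v,m)$ as the line $t\mapsto v+m(t-j)$. Surviving vertices then need no update. The unwanted branch is removed by deleting vertices from its end of the list until the minimum is reached. The restriction deletes vertices from the two ends and creates at most two. The whole sweep therefore costs $O(\ell)$ operations.

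If $c,c+1$ are the middle indices, we sweep from the left to $c$ and from the right to $c+1$. This describes the feasible pairs $(F_c,F_{c+1})$ by $O(\ell)$ inequalities, and (M) gives the two ranges. □

**Proof of Theorem 4.1:** We show in turn that

1) a visit costs $O(w^3)$ operations, apart from its recursive calls;
2) $D_I(t)\le\delta_I$ for all blocks at all times;
3) $\Psi$ stays bounded;
4) there are $O(N)$ visits.

Points 1) and 2) are proved by induction over the visits of the root. The induction hypothesis is that all frozen values satisfy $\bar s_i,\bar z_i>0$ and $|\bar\xi_i|<\frac12$. All estimates refer to a time interval reached after finitely many visits, and termination follows from 4). We use repeatedly that the frozen values in a block change only during a visit of that block.

*1) Cost of a visit.* For an increment $y$ of the variables and an increment $\tau$ of time, put

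$$q_i(y,\tau)=y^TQ_iy+\frac{(\bar z_i\,a_i^Ty-g_i\tau)^2}{\bar s_i\bar z_i}$$

if $y$ satisfies the homogeneous equations of term $i$, and $q_i=+\infty$ otherwise. Eliminating $\dot z$ shows that (4.3) is the optimality condition for $\dot x$ to minimize $\sum_iq_i(\cdot,1)$. By (T2) this function has a positive definite quadratic part on $W$. So the velocity exists and is unique.

Let $q_I(y_{\partial I},\tau)$ be the minimum of $\sum_{i\in I}q_i$ over the variables which belong only to terms in $I$. It is a nonnegative quadratic form on a subspace and $+\infty$ elsewhere. On that subspace the minimizer is unique by (T2), and it is linear in $(y_{\partial I},\tau)$. Let $E_I(y_{\partial I},\tau)$ be the value at this minimizer of

$$\sum_{i\in I}\left[\Big(\frac{a_i^Ty}{\bar s_i}\Big)^2+\Big(\frac{g_i\tau-\bar z_i\,a_i^Ty}{\bar s_i\bar z_i}\Big)^2+\tau^2\right].$$

This is also a quadratic form.

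At every time, the velocity of the variables of $I$ is the minimizer belonging to $(\dot x_{\partial I},1)$. The linear map giving this minimizer does not change between visits of $I$. Integrating, we see that the displacement of these variables since $t_I$ is the minimizer belonging to $(x_{\partial I}(t)-x_{\partial I}(t_I),\,t-t_I)$. In particular,

$$D_I(t)^2=E_I\big(x_{\partial I}(t)-x_{\partial I}(t_I),\ t-t_I\big). \tag{6.1}$$

If $I$ has children $J,J'$, put $Z_I=\partial J\cup\partial J'$. If $I$ is a single term, let $Z_I$ be its set of variables. In both cases $\partial I\subseteq Z_I$ and $|Z_I|\le2w$. The block stores $t_I$, $\delta_I$, the values on $Z_I$ at time $t_I$, the forms $q_I$ and $E_I$ with their domain, and the linear map giving the minimizer on $Z_I$.

A visit receives the current values on $\partial I$ and computes those on $Z_I$. A single term then updates $s_i$, and updates $z_i$ by integrating the last equation of (4.3). A larger block tests its children by (6.1) and makes the recursive calls. Afterwards it obtains $q_I$ by minimizing $q_J+q_{J'}$ over $Z_I\setminus\partial I$, obtains $E_I$ by substitution in $E_J+E_{J'}$, and sets $\delta_I=0.9\min(\delta_J,\delta_{J'})$. A single term computes its forms directly.

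All of this is linear algebra in at most $2w+1$ unknowns and costs $O(w^3)$ operations. The root has empty boundary, so (6.1) gives the time of its next visit with one square root.

*2) The tolerances are respected.* For the root this holds by construction. Let $J$ be a child of a block $I$ for which it holds. On completion of the last visit of $I$ we had $D_J(t_I)\le\delta_J/10$, whether or not $J$ was visited. Up to the next visit of $I$, the triangle inequality gives

$$D_J(t)\le D_J(t_I)+D_I(t)\le\delta_J/10+\delta_I\le\delta_J .$$

Now consider a single term, last visited at time $\bar t$, and drop its index. Put

$$\bar d=d(\bar\xi),\qquad A=s/\bar s-1,\qquad B=z/\bar z-1 .$$

We have shown that

$$A^2+B^2+(t-\bar t)^2\le\kappa^2\bar d^{\,2}, \tag{6.2}$$

so $s$ and $z$ remain positive. Since $\mu(t)\ge\frac12$ and

$$1+\xi=(1+\bar\xi)(1+A)(1+B)\,\mu(\bar t)/\mu(t),$$

it follows that

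$$|\xi-\bar\xi|\le7\kappa\bar d,\qquad d(\xi)\ge\bar d/2>0. \tag{6.3}$$

Thus $|\xi|<\frac12$, and the induction hypothesis holds after the next visit.

*3) The potential.* Put

$$\rho_i=\bar d_i^{\,-2}\ge1,\qquad \alpha_i=\dot s_i/\bar s_i,\qquad \beta_i=\dot z_i/\bar z_i,\qquad u_i=(1+\alpha_i^2+\beta_i^2)^{1/2}.$$

The number $r_i=\psi'(\bar\xi_i)=8\bar\xi_i\rho_i$ satisfies

$$|r_i|\le4\rho_i,\qquad r_i^2=16(1-\bar d_i)\rho_i^2\ge8\rho_i^2-128. \tag{6.4}$$

The last inequality is clear if $\bar d_i\le\frac12$, and otherwise its right side is negative. We also have $|g_i|\le6\rho_i$ and $\frac14\le\bar s_i\bar z_i\le\frac94$.

By (4.3),

$$\bar s_i\bar z_i(\alpha_i+\beta_i)=g_i,\qquad \sum_i\bar s_i\bar z_i\,\alpha_i\beta_i=\dot x^TQ\dot x\ge0 .$$

Hence $\sum_i\bar s_i\bar z_i(\alpha_i^2+\beta_i^2)\le\sum_i g_i^2/(\bar s_i\bar z_i)$, which gives

$$\sum_iu_i^2\le577\sum_i\rho_i^2. \tag{6.5}$$

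Drop the index again. Differentiating $\mu(1+\xi)=sz$ and using (4.3), we obtain

$$\mu\dot\xi=-r+\sigma(\bar\xi-\xi)+\bar s\bar z(\alpha B+\beta A).$$

By (6.2) and (6.3), $|\mu\dot\xi+r|\le10\kappa u$. Further, $0\le\psi''\le40/d^3$, and $d\ge\bar d/2$ between $\bar\xi$ and $\xi$ because $d$ is concave. So (6.3) gives $|\psi'(\xi)-r|\le2240\kappa\rho$. Multiplying out and using (6.4),

$$\mu\frac{\mathrm d}{\mathrm dt}\psi(\xi)\le-r^2+8960\kappa\rho^2+(40\kappa+22400\kappa^2)\rho u\le-7\rho^2+128+0.005\,\rho u .$$

By (6.5) and the Cauchy–Schwarz inequality, $\sum_i\rho_iu_i\le25\sum_i\rho_i^2$. Thus $\mu\dot\Psi\le-6\sum_i\rho_i^2+128N$. As $\frac12\le\mu\le\frac32$,

$$\dot\Psi\le-4\sum_i\rho_i^2+256N. \tag{6.6}$$

The function $\Psi$ is continuous in time, since visits do not move the pair. By (6.3), $\Psi\le2\sum_i\rho_i^2$, so $\dot\Psi\le-2\Psi+256N$. Therefore $\Psi(t)\le\max\{\Psi(0),128N\}$. Integrating (6.6) with $\Psi(0)\le256N$ and $t\le\frac12$ also yields

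$$\int_0^t\sum_i\rho_i^2\le96N. \tag{6.7}$$

*4) The number of visits.* There are fewer than $4N$ visits at the two ends of the cycle. Every other visit of a block $I$ occurs with $D_I\ge\delta_I/10$. Put $u_I^2=\sum_{i\in I}u_i^2$. Then $D_I(t)\le\int_{t_I}^tu_I$, and $\delta_I$ is constant between visits. So $I$ has at most $10\int_0^t u_I/\delta_I$ such visits up to time $t$.

Let $I$ have height $h$ and put $\omega_I^2=\sum_{i\in I}(u_i^2+\rho_i^2)\ge2^h$. Then $u_I\le\omega_I$, and $1/\bar d_i=\rho_i^{1/2}\le\omega_I^{1/2}$ for $i\in I$. Hence

$$\frac{u_I}{\delta_I}\le\frac{\omega_I^{3/2}}{\kappa\,(0.9)^h}\le\frac{\omega_I^2}{\kappa\,(0.9\cdot2^{1/4})^h}.$$

The blocks of height $h$ partition the terms, so by (6.5) their $\omega_I^2$ sum to at most $578\sum_i\rho_i^2$. By (6.7), the total number of these visits is at most

$$\frac{10\cdot578\cdot96\,N}{\kappa}\sum_{h\ge0}(0.9\cdot2^{1/4})^{-h}.$$

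This is $O(N)$, because $0.9\cdot2^{1/4}>1.07$. The bound does not depend on the time reached, so the cycle terminates. □

**Proof of Theorem 4.2:** Put $z_i^0=M/s_i(x^0)$ and

$$\tilde S(x)=S(x)+\Big(\sum_iz_i^0a_i-\nabla S(x^0)\Big)^Tx .$$

For the objective $\tilde S$, the pair $(x^0,z^0)$ is $M$-centred with $\Psi=N$. Apply cycles with $\sigma=1$ until $\mu\ge4096NM/\gamma$ for the first time. The resulting pair $(x,z)$ has $\Psi\le128N$, and so $d(\xi_i)\ge1/(128N)$ for all $i$.

Put $\zeta_{i(j)}=\partial_jS(x^0)$ for the variables which are not fixed, and $\zeta_i=0$ for all other terms. Then $\nabla S(x^0)-\sum_i\zeta_ia_i\perp W$. Consequently $z'=z-z^0+\zeta$ satisfies (4.1) for the objective $S$. The corresponding numbers $\xi_i'$ satisfy

$$|\xi_i'-\xi_i|\le\frac{M/\gamma+M}{\mu}\le\frac1{2048N}\le\frac{d(\xi_i)}{16}.$$

Hence $d(\xi_i')\ge d(\xi_i)/2$. This implies $|\xi_i'|<\frac12$, $z_i'>0$ and $\Psi\le256N$, so $(x,z')$ is $\mu$-centred for $S$.

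Now apply cycles with $\sigma=-1$ until $\frac32N\mu\le\varepsilon M$. The two phases together use $O(\log(2N/(\gamma\varepsilon)))$ cycles. □

**Proof of Theorem 5.1:** Let $\hat F$ be any solution of QP3. By (3.2), $\|\Delta^3(\hat F-F^0)\|_2\le\sqrt{S_0}$. Lemma 3.1 therefore gives a point of $K'\cap(\hat F+\Pi)$, so the minimum of $S$ over $K'$ is $S^*$.

By Lemma 3.2, the inequalities which were turned into equations are active on all of $K'$. Thus the program formed in the set-up has $P=K'$ and $N\le6(n+1)$. The terms with index $j$ involve only $F_{j-1},\dots,F_{j+2}$, so (T1) holds with $w=8$. The lower bound of each variable is either an equation or an inequality, so (T2) holds.

We may take $\gamma=1/(4(n+1)^2)$ in Theorem 4.2. Also $\|\Delta^3x^0\|_\infty\le\sqrt{S_0}+8R\le9R$, whence $|\partial_jS(x^0)|\le144R$. The slack of a lower bound is at most $2R$ on $K'$, so we may take $M=288R^2$. The required accuracy $\varepsilon=S_0/((21n^8)^2M)$ is an absolute constant times $n^{-32}$. The set-up therefore costs $O(n\log n)$ operations. Each step costs $O(n)$ by Theorem 4.1 and (M).

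By construction $F^k\in K$ and $S(F^k)=\min\{S(x),S(F^{k-1})\}$. Each step divides $\mu$ by four, so (4.2) gives

$$e_k:=S(F^k)-S^*\le4^{-k}S_0/(21n^8)^2\qquad(k\ge1).$$

By the choice of $F^{k+1}$, Lemma 3.1 and (3.2),

$$\|F^{k+1}-F^k\|_\infty\le7n^8\|\Delta^3(F^{k+1}-F^k)\|_2\le7n^8\big(\sqrt{e_k}+\sqrt{e_{k+1}}\big)\le2^{-k-1}\sqrt{S_0}.$$

So $(F^k)$ converges to a limit $F^*$ with $\|F^k-F^*\|_\infty\le2^{-k}\sqrt{S_0}$. Since $K$ is closed and $e_k\to0$, the limit solves QP3. □

**Proof of Corollary 5.2:** We first recall why the taut string minimizes $\|\Delta^2F\|_1$. Put $\chi_0=\chi_n=0$, put $\chi_j=\operatorname{sign}(\Delta^2V)_j$ where $V$ bends, and interpolate linearly. Then $|\chi|\le1$. The vector $\Delta^2\chi$ vanishes where $V$ does not bend. It is nonpositive at convex bends and nonnegative at concave ones.

By (2.1), $(\Delta^2\chi)_j(F^*-V)_j\ge0$ for $1\le j\le n-1$. Both $\chi$ and $F^*-V$ vanish at the end points, so summation by parts gives

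$$\|\Delta^2F^*\|_1\ge\sum_j\chi_j(\Delta^2F^*)_j\ge\sum_j\chi_j(\Delta^2V)_j=\|\Delta^2V\|_1 .$$

Since both signs occur, $\Delta^2F^*$ has a nonnegative and a nonpositive entry. Hence $\|\Delta^2F^*\|_\infty\le\|\Delta^3F^*\|_1\le\sqrt{nS^*}$, and

$$\sqrt{S(V)}\le2\|\Delta^2V\|_1\le2n^{3/2}\sqrt{S^*}.$$

Apply Theorem 5.1 with $k=\lceil\log_2(2n^{3/2}/\varepsilon)\rceil$. □
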